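# A short stability proof for a distributed consensus-based observer of integrator chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the stability theorem of Jacinto, Trindade, Rego and Cunha for a distributed observer of an integrator chain of arbitrary order. The agents communicate over a fixed, connected, undirected graph. The theorem gives uniform global exponential stability under three conditions: a lower bound on the average observation matrix, a lower bound on the consensus gain, and a matrix inequality on the positive observer gains. The proof presented here consists of one convexity inequality for the network and one telescoping sum for the chain. It retains the original Lyapunov function and decay rate, but needs no Schur complement, matrix inversion or block decomposition. For positive semidefinite observation matrices, which include those of bearing sensors, it also lowers the required consensus gain. Finally, the telescoping sum yields explicit gains that satisfy the matrix inequality at every order.

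## 1. Introduction

A bearing sensor locates a target only up to its range. Projection onto the plane orthogonal to the bearing turns the measurement into a linear equation for the target position (see Batista et al., 2013), and agents with different lines of sight can combine their equations over a network. Hyeon et al. (2024) estimate a target position in this way, under a spatial excitation condition on the formation. Zheng et al. (2025) treat moving targets by recursive least squares, with measurements exchanged as well as estimates.

Jacinto et al. (2026), cited below as [JTRC], handle integrator chains of any order while exchanging only position estimates. Their main result is their Theorem 2, and theirs is the only earlier proof of it that we know. That proof has two parts. An auxiliary theorem, obtained by a block similarity transformation and a partition of the Lyapunov derivative, reduces stability to a lower bound on a matrix $\Phi$ that combines sensing and communication. To obtain this bound, $\Phi$ is rewritten in an eigenbasis of the Laplacian and split into blocks. A Schur complement is then taken, a second lemma removes the inverse it contains, and the resulting matrix inequality is expanded and relaxed several times.

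The contribution of this note is a direct proof of that theorem. The off-diagonal blocks that cause the work above need never be formed. A consensus vector is the difference between a vector and its disagreement part, so convexity of the sensing energy gives the bound on $\Phi$ at once, under a weaker condition on the consensus gain. For the dynamics, we regard this bound as supplying a zeroth gain ratio. Every row of the gain matrix then telescopes in the same way, and one computation covers all orders.

The reduction to a bound on $\Phi$, the difference coordinates and the Lyapunov function are due to [JTRC], although none of their results is invoked. Separating consensus from disagreement is standard. Shi et al. (2015) use it to pass from strong convexity of an average to that of a consensus-penalized sum, and related strong-coupling estimates underlie the observer of Kim et al. (2016).

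Section 2 fixes notation and Section 3 describes the system and the observer. Section 4 states and proves the theorem. Section 5 applies it to bearing measurements and gain selection, and Section 6 concludes.

## 2. Notation and theoretical background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $\mathbf 1$ for the vector of $N$ ones. For symmetric matrices, $A\succeq B$ and $A\succ B$ mean that $A-B$ is positive semidefinite and positive definite, respectively.

Let $L$ be the Laplacian of a connected undirected graph on $N\ge2$ vertices with weights $a_{ij}=a_{ji}\ge0$. It is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. Let $\lambda_2$ be its smallest positive eigenvalue. For a stacked vector $v=(v_1,\dots,v_N)\in\mathbb R^{KN}$, define the consensus part $\bar v:=\mathbf 1\otimes\frac1N\sum_i v_i$ and the disagreement part $d:=v-\bar v$. Since $\bar v$ lies in the kernel of $L\otimes I_K$ and $d$ is orthogonal to that kernel,

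$$
\|v\|^2=\|\bar v\|^2+\|d\|^2,\qquad v^\top(L\otimes I_K)v\ge\lambda_2\|d\|^2. \tag{1}
$$

## 3. System model and problem formulation

Let $M,K\ge1$. The state $x=(x^{(0)},\dots,x^{(M-1)})$, with $x^{(m)}\in\mathbb R^K$, satisfies

$$
\dot x^{(m)}=x^{(m+1)},\qquad 0\le m\le M-1. \tag{2}
$$

Throughout, any component with superscript $(M)$ is zero.

**Assumption 1.** The $N\ge2$ agents communicate over a fixed, connected, undirected graph with weights $a_{ij}$ and Laplacian $L$.

**Assumption 2.** Agent $i$ measures $y_i=\Psi_i(t,x)\,x^{(0)}$. The $K\times K$ matrix $\Psi_i(t,x(t))$ is symmetric, positive semidefinite and continuous in $t$.

Given positive gains $k_1,\dots,k_M$ and $\alpha$, the observer of [JTRC] at agent $i$ is

$$
\dot{\hat x}_i^{(m)}=\hat x_i^{(m+1)}+k_{m+1}\Big(y_i-\Psi_i\hat x_i^{(0)}-\alpha\sum_j a_{ij}\big(\hat x_i^{(0)}-\hat x_j^{(0)}\big)\Big). \tag{3}
$$

Let $\tilde x^{(m)}\in\mathbb R^{KN}$ stack the errors $x^{(m)}-\hat x_i^{(m)}$, and let $\Psi:=\operatorname{diag}(\Psi_1,\dots,\Psi_N)$. Subtracting (3) from (2) gives

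$$
\dot{\tilde x}^{(m)}=\tilde x^{(m+1)}-k_{m+1}\Phi\,\tilde x^{(0)},\qquad \Phi:=\Psi+\alpha(L\otimes I_K). \tag{4}
$$

All matrices are evaluated along the true trajectory. Thus (4) is a linear system with continuous coefficients, and its solutions exist for all $t\ge t_0$. The problem is to show that its origin is uniformly globally exponentially stable (UGES), that is, to find $\kappa,\rho>0$ such that every solution satisfies

$$
\|\tilde x(t)\|\le\kappa e^{-\rho(t-s)}\|\tilde x(s)\|,\qquad t\ge s\ge t_0. \tag{5}
$$

## 4. Stability of the distributed observer

### 4.1 The gain matrix

Given $\delta>0$, set $\mu:=\delta$ if $M=1$, and $\mu:=(\delta k_1+k_2)/k_1^2$ if $M\ge2$. Extend the sequence of gain ratios at both ends:

$$
c_0:=k_1\mu,\qquad c_m:=k_{m+1}/k_m\quad(1\le m<M),\qquad c_M:=0.
$$

Define the $M\times M$ matrices $\bar\Sigma$ and $\bar Q:=\bar\Sigma+\bar\Sigma^\top$ by

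$$
\bar\Sigma_{ij}:=\begin{cases}
c_{M-i}-c_{M-i+1}, & j\ge i,\\
-c_{M-i+1}, & j=i-1,\\
0, & j<i-1.
\end{cases} \tag{6}
$$

For $M\ge2$ these are the matrices of [JTRC]. In particular, the first row of $\bar\Sigma$ has all entries equal to $c_{M-1}$, and $\bar\Sigma_{MM}=c_0-c_1=\delta$. (The list of cases printed there omits the entries $(i,M)$ with $1<i<M$. The values in (6) are those produced by their change of coordinates and used in their example with $M=3$.) For $M=1$ we have $\bar Q=2k_1\delta>0$, so condition (iii) below is automatic.

### 4.2 Stability criteria

**Theorem 1.** *Let Assumptions 1 and 2 hold and let the gains be positive. Suppose there are $\delta,\gamma>0$ such that, for all $t>t_0$:*

*(i) $\frac1N\sum_{i=1}^N\Psi_i\succeq(\mu+\gamma)I_K$;*

*(ii) $\alpha\lambda_2\ge\mu\,(1+\|\Psi\|/\gamma)$;*

*(iii) $\bar Q\succ0$.*

*Then the origin of (4) is UGES, with $\rho=\frac12\lambda_{\min}(\bar Q)$ and with $\kappa$ depending only on $k_1,\dots,k_M$. Moreover, given (i), condition (ii) follows from*

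$$
\alpha\lambda_2\ge\mu+\big\|\gamma^{-1}\Psi^2-\Psi\big\|. \tag{7}
$$

Theorem 2 of [JTRC] assumes (iii) and the strict forms of (i) and (7), so it is contained in this statement.

**PROOF.** *The network.* We first show that $\Phi\succeq\mu I$. Let $q(v):=v^\top\Psi v$, and split $v=\bar v+d$ as in Section 2. By (i) and the convexity of $q$,

$$
\|\bar v\|^2\le\frac{q(\bar v)}{\mu+\gamma}=\frac{q(v-d)}{\mu+\gamma}\le\frac{q(v)}{\mu}+\frac{q(d)}{\gamma}.
$$

(The two sides of the last inequality differ by $q(\gamma v+\mu d)/[\mu\gamma(\mu+\gamma)]\ge0$.) Hence, by (1) and (ii),

$$
\mu\|v\|^2\le q(v)+\mu\Big(1+\frac{\|\Psi\|}{\gamma}\Big)\|d\|^2\le v^\top\Phi v. \tag{8}
$$

*The chain.* Put $z_m:=\tilde x^{(m-1)}/k_m$ for $1\le m\le M$, and $z_0=z_{M+1}:=0$. Let $w_m:=z_m-z_{m-1}$ and $\eta:=(w_M,\dots,w_1)$. For $1\le m\le M$, row $M+1-m$ of $\bar\Sigma$, applied to the blocks of $\eta$, telescopes:

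$$
(c_{m-1}-c_m)(w_1+\dots+w_m)-c_mw_{m+1}=c_{m-1}z_m-c_mz_{m+1}. \tag{9}
$$

By (4), $\dot z_m=c_mz_{m+1}-k_1\Phi z_1$ for $1\le m\le M$. The last term does not depend on $m$, so

$$
\begin{aligned}
-\dot w_m&=c_{m-1}z_m-c_mz_{m+1},\qquad 2\le m\le M,\\
-\dot w_1&=c_0z_1-c_1z_2+k_1(\Phi-\mu I)z_1 .
\end{aligned}
$$

Take the inner product of the $m$-th equation with $2w_m$ and sum. Using (9) and $w_1=z_1$, and then (8), we obtain

$$
-\frac{d}{dt}\|\eta\|^2=\eta^\top(\bar Q\otimes I)\eta+2k_1z_1^\top(\Phi-\mu I)z_1\ge2\rho\|\eta\|^2, \tag{10}
$$

where $\rho>0$ by (iii). Therefore $\|\eta(t)\|\le e^{-\rho(t-s)}\|\eta(s)\|$. The linear map $\tilde x\mapsto\eta$ has the inverse $\tilde x^{(m-1)}=k_m(w_1+\dots+w_m)$, and the norms of both maps depend only on $k_1,\dots,k_M$. This proves (5).

*Condition (7).* The number $p:=\|\Psi\|=\max_i\|\Psi_i\|$ is an eigenvalue of $\Psi$, and $p\ge\mu+\gamma$ by (i). Thus $\|\gamma^{-1}\Psi^2-\Psi\|\ge p(p-\gamma)/\gamma\ge\mu p/\gamma$, so (7) implies (ii). ∎

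**Remark 1.** Theorem 2 of [JTRC] takes $\Psi$ to be positive semidefinite, while their standing assumption asks only for symmetry. Conditions (i), (7) and (iii) suffice in that generality too. With $R:=\gamma^{-1}\Psi^2-\Psi$, expanding the square and using (i) gives

$$
q(v)=q(\bar v)-\gamma\|\bar v\|^2-d^\top Rd+\gamma^{-1}\|\gamma\bar v+\Psi d\|^2\ge\mu\|\bar v\|^2-\|R\|\,\|d\|^2 .
$$

By (1) and (7), $\Phi\succeq\mu I$ again. The argument for the chain uses no other bound on $\Phi$.

The input-to-state stability result of [JTRC] also follows from (10).

**Corollary 1.** *Replace the last equation of (2) by $\dot x^{(M-1)}=u$, with $u$ bounded and piecewise continuous. If the hypotheses of Theorem 1 hold along the resulting trajectory, the error system is input-to-state stable with respect to $u$.*

**PROOF.** Only $\dot w_M$ changes, by the term $(\mathbf 1\otimes u)/k_M$. By (10) and Young's inequality, almost everywhere,

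$$
\frac{d}{dt}\|\eta\|^2\le-2\rho\|\eta\|^2+\frac{2\sqrt N}{k_M}\|u\|\|\eta\|\le-\rho\|\eta\|^2+\frac{N\|u\|^2}{\rho k_M^2}.
$$

Hence $\|\eta(t)\|^2\le e^{-\rho(t-s)}\|\eta(s)\|^2+N(\rho k_M)^{-2}\sup_{[s,t]}\|u\|^2$. ∎

## 5. Distributed target state estimation

This section draws two consequences. Neither is needed for Theorem 1.

### 5.1 Bearing measurements

Let $K=3$ and let $x^{(0)}=p_{\mathrm T}$ be the target position. Agent $i$ knows its own position $p_i(t)$, which is continuous and distinct from $p_{\mathrm T}(t)$. The agents in a fixed set $\mathcal S$ measure the bearings $b_i=(p_{\mathrm T}-p_i)/\|p_{\mathrm T}-p_i\|$.

As in [JTRC], these agents use $\Psi_i:=I_3-b_ib_i^\top$ and $y_i:=\Psi_ip_i=\Psi_ip_{\mathrm T}$, while the others use $\Psi_i=0$ and $y_i=0$. Assumption 2 holds and $\|\Psi\|\le1$, so Theorem 1 gives the following.

**Corollary 2.** *In this setting, let Assumption 1 hold and let the gains be positive. The origin of (4) is UGES if there are $\delta,\gamma>0$ such that $\bar Q\succ0$ and, for all $t>t_0$,*

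$$
\frac1N\sum_{i\in\mathcal S}(I_3-b_ib_i^\top)\succeq(\mu+\gamma)I_3,\qquad \alpha\lambda_2\ge\mu+\frac{\mu}{\gamma}.
$$

The corresponding requirement in [JTRC] is $\alpha\lambda_2>\mu+(1-\gamma)/\gamma$. For their constant-velocity design, where $\mu=0.3$ and $\gamma=0.1$, the threshold falls from $9.3$ to $3.3$. For their constant-acceleration design, where $\mu=0.067$ and $\gamma=0.1$, it falls from $9.067$ to $0.737$. The guaranteed decay rate is the same.

### 5.2 Gain selection for $M\ge2$

In [JTRC], a numerical solver is suggested for condition (iii). Identity (9) gives a sufficient condition that can be checked by hand.

**Lemma 1.** *Let $M\ge2$, let $\delta,k_1,\dots,k_M>0$, and set $r_m:=c_m/c_{m-1}$. If $r_m+r_{m+1}\le1$ for $1\le m\le M-2$, then $\bar Q\succ0$.*

**PROOF.** See Appendix A.

In particular, for any $\mu,\omega>0$, the choice

$$
k_m=\mu^{-1}\omega^m\,2^{-m(m-1)/2},\qquad\delta=\omega/2
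$$

satisfies $\mu=(\delta k_1+k_2)/k_1^2$ and $c_m=\omega2^{-m}$ for $0\le m<M$. Condition (iii) is therefore feasible at every order and for every value of $\mu$.

The numbers $1/r_1,\dots,1/r_{M-1}$ are the characteristic ratios of the polynomial $\mu^{-1}s^M+k_1s^{M-1}+\dots+k_M$. Setting them equal to $2$ is a classical tuning rule for time-invariant systems (see Naslin, 1968). Lemma 1 shows that this rule also satisfies (iii).

## 6. Conclusion

The stability theorem of [JTRC] follows from the convexity estimate (8) and the telescoping identity (9), with the original decay rate and at every order. For positive semidefinite observation matrices, the first gives a lower threshold for the consensus gain. The second gives admissible observer gains in closed form. The conditions remain sufficient ones, and no optimality is claimed for them.

## Appendix A. Proof of Lemma 1

Take $\eta=(w_M,\dots,w_1)\in\mathbb R^M$, and put $z_m:=w_1+\dots+w_m$ for $1\le m\le M$ and $z_0=z_{M+1}:=0$. Set $r_0:=0$, and note that $r_M=0$. By (9) and the identity $2w_mz_m=w_m^2+z_m^2-z_{m-1}^2$,

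$$
\begin{aligned}
\eta^\top\bar Q\eta&=2\sum_{m=1}^Mc_{m-1}w_m(z_m-r_mz_{m+1})\\
&=\sum_{m=1}^Mc_{m-1}\big[(w_m-r_mz_{m+1})^2+z_m^2-z_{m-1}^2-r_m^2z_{m+1}^2\big]\\
&=\sum_{m=1}^Mc_{m-1}\big[(w_m-r_mz_{m+1})^2+(1-r_{m-1}-r_m)z_m^2\big].
\end{aligned}
$$

The last step shifts indices, using $c_m=c_{m-1}r_m$.

Since $c_0=c_1+\delta$, we have $r_1<1$. Together with the hypothesis, this makes every coefficient $1-r_{m-1}-r_m$ nonnegative and the first one positive. The sum is therefore nonnegative. If it vanishes, then $z_1=0$ and $r_mz_{m+1}=z_m-z_{m-1}$ for $1\le m<M$. By induction all the $z_m$ vanish, and so $\eta=0$. ∎

## References

Batista, P., Silvestre, C. & Oliveira, P. (2013), 'Globally exponentially stable filters for source localization and navigation aided by direction measurements', *Systems & Control Letters* 62, 1065–1072.

Hyeon, S., Shames, I. & Shim, H. (2024), 'Multi-agent target position estimation using bearing-only measurements via spatial excitation', *American Control Conference*.

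[JTRC] Jacinto, M., Trindade, P., Rego, F. & Cunha, R. (2026), 'Distributed consensus-based observer design for target state estimation with bearing measurements', *Automatica*, DOI 10.1016/j.automatica.2026.113031. arXiv:2507.14300.

Kim, T., Shim, H. & Cho, D. D. (2016), 'Distributed Luenberger observer design', *IEEE Conference on Decision and Control*.

Naslin, P. (1968), *Essentials of Optimal Control*, Iliffe, London.

Shi, W., Ling, Q., Wu, G. & Yin, W. (2015), 'EXTRA: An exact first-order algorithm for decentralized consensus optimization', *SIAM Journal on Optimization* 25, 944–966. arXiv:1404.6264.

Zheng, C. et al. (2025), 'Optimal spatial-temporal triangulation for bearing-only cooperative motion estimation', *Automatica*, 112216. arXiv:2310.15846.
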